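# Fair Contextual Bandits with a Changing Context Distribution: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that hands out tasks can be required to give every user a minimum share $v$ of them. Chen et al. showed that with $K$ users, $M$ task types and adversarial losses, this requirement leaves the regret at $\tilde O(\sqrt{TMK})$, provided that the mix of task types is fixed. We ask what happens when the mix changes and the learner is told the current mix before every round. The benchmark is the best fixed assessment of the users' skills, converted into a fair allocation for each mix. Without fairness, such changes are harmless. With fairness, they cost a factor $\min\{M,K\}$. Up to logarithms, the minimax regret is $K\sqrt{TMK}$ when $M\ge K$ and $v\ge\min\{1/(2K),K/M\}$, and it is $\min\{M,K\}\sqrt{TMK}$ under equal shares. The lower bound holds against an oblivious environment that changes the mix only polynomially many times in $M$ and $K$, however long the horizon.

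## 1 Introduction

Consider a help desk that routes each request to one of its workers. The workers are good at different kinds of requests, the system has to learn who is good at what, and every worker has been promised a minimum share of the work.

Chen et al. [5] model this as a contextual bandit with adversarial losses, in which each arm must be chosen with marginal probability at least $v$. They obtain essentially the same regret bound as without the constraint. Their contexts, however, always come from one distribution, whereas a help desk sees different requests on weekdays and weekends.

Does fairness remain free when the mix of tasks changes? To separate this question from estimation, we reveal the current distribution before every round. Without fairness this information is not even needed, since the best worker for a request does not depend on the other requests. With fairness, a shortage of one worker's specialty forces the system to give that worker something else. This displaces a second worker, and so on.

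We show that these chains of displacement make learning polynomially harder. For $M\ge K$ and $v=1/(2K)$, the picture is as follows.

| Fairness | Context distribution | Losses | Regret |
|---|---|---|---|
| yes | fixed | adversarial | $\tilde O(\sqrt{TMK})$ [5] |
| no | changing | adversarial | $\tilde O(\sqrt{TMK})$, one copy of Exp3 [2] per context |
| yes | changing | stochastic | $\tilde O(\sqrt{TMK})$, by optimism (Section 6.2) |
| yes | changing | adversarial | $\tilde\Theta(K\sqrt{TMK})$, this paper |

The upper bound in the last row combines known tools. Our main contribution is the lower bound, which holds even if the learner is allowed to be unfair.

## 2 Problem Definition

There are $M\ge2$ contexts, $K\ge2$ arms and a fairness level $0<v\le1/K$. We write $n=\min\{M,K\}$. We describe a decision by the joint law of the context and the arm. For a distribution $q$ on $[M]$, the set of *fair plans* is

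$$
\Omega(q)=\Big\{X\in\mathbb R_{\ge0}^{M\times K}:\ \sum_i X(j,i)=q(j)\ \ \forall j,\quad \sum_j X(j,i)\ge v\ \ \forall i\Big\}.
$$

This is the constraint of [5], with $X(j,i)=q(j)p^j(i)$. Round $t=1,\dots,T$ proceeds as follows.

1. The environment chooses a distribution $q_t$ and a loss table $l_t\in[0,1]^{M\times K}$, possibly depending on the past. It reveals $q_t$.
2. The learner chooses $X_t\in\Omega(q_t)$.
3. A context $j_t\sim q_t$ arrives and an arm $i_t\sim X_t(j_t,\cdot)/q_t(j_t)$ is played. The learner observes $j_t$, $i_t$ and its loss $l_t(j_t,i_t)$.

A fixed policy that is fair for every $q$ must give every arm probability $v$ in every context, which defeats the purpose of a marginal constraint. We therefore hold fixed the assessment of the users instead. For a *skill matrix* $c\in\mathbb R^{M\times K}$, let

$$
X_c(q)=\operatorname*{argmin}_{X\in\Omega(q)}\langle X,c\rangle ,
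$$

with ties broken lexicographically. We call the map $X_c(\cdot)$ a *rule*, and define

$$
\mathrm{Reg}=\max_{c}\ \mathbb E\Big[\sum_{t=1}^T\langle X_t-X_c(q_t),\,l_t\rangle\Big].
$$

If $q_t$ is constant, this is exactly the regret of [5]. If $v=0$, it is the usual regret against the best map from contexts to arms. If the losses are stochastic with mean $\mu$, then $X_\mu$ is the best fair behavior in every round. So any benchmark that covers stationary users has to include these rules, up to ties.

## 3 Background

**Fair and Constrained Bandits.** Minimum selection rates were studied for stochastic bandits in [7, 14, 16], and for adversarial contextual bandits in [5], which is the closest work to ours. Later work treats cumulative constraints with stochastic contexts and rewards [6], or with adversarial contexts and rewards learned by regression [18]. Stradi et al. [19] allow adversarial losses and changing unknown constraints, without contexts, and their bounds grow with the amount of change. Our constraint is known and must hold in every round, and our benchmark moves with it.

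**Sleeping Bandits.** When the available arms change, Kleinberg et al. [13] compete with the best fixed ordering of the arms. Our benchmark is modeled on theirs. Kanade and Steinke [12] relate their problem to agnostic learning of disjunctions, and Section 6.3 adapts that reduction.

**Bandits with Expert Advice.** Exp4 [2] has regret $O(\sqrt{TK\ln N})$ against $N$ experts. Lower bounds of essentially this order hide a good expert in one of many groups, each using two arms [3, 4, 10]. We borrow this idea. Those proofs design the advice freely, and the tight bound of Chase et al. [3] also adapts it to the learner. Here the environment controls only $q_t$, and all advice must come from solving linear programs over $\Omega(q_t)$.

**Transportation Polytopes.** Rules are closely related to regular triangulations of a product of two simplices. Santos [17] bounds the number of these by counting regions of a hyperplane arrangement, as we do in Lemma 2, and Allamigeon et al. [1] obtain sharper estimates. Counting alone cannot give our lower bound: if whole loss tables were revealed, Lemma 2 and exponential weights would give the smaller regret $\tilde O(\sqrt{nTMK})$.

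## 4 Algorithm

There are finitely many rules, and a mixture of fair plans is fair. We can therefore run Exp4 over the rules. We first count them.

Consider the complete bipartite graph on contexts and arms. Take a simple directed cycle of length at least four, or a simple directed path between two different arms. Its *circuit* is the matrix $Z$ with $Z(j,i)=1$ on its edges $j\to i$, $Z(j,i)=-1$ on its edges $i\to j$, and zeros elsewhere.

**Lemma 1.** *If $X,X'\in\Omega(q)$, then $X'-X$ is a nonnegative combination of circuits $Z$ such that $X+\delta Z$ and $X'-\delta Z$ lie in $\Omega(q)$ for small $\delta>0$.*

*Proof.* Orient an edge $j\to i$ if $X'(j,i)>X(j,i)$, and $i\to j$ if $X'(j,i)<X(j,i)$. Then $|X'-X|$ is a flow that is conserved at every context. Decompose it into simple cycles and simple paths from sources to sinks. Adding a small multiple of one of the resulting circuits to $X$ preserves row sums. It lowers an entry, or a column sum, only where that quantity is strictly larger in $X$ than in $X'$, so the result is fair. The argument for $X'$ is symmetric. ∎

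**Lemma 2.** *The set $\mathcal R$ of rules satisfies $\ln|\mathcal R|\le 2nMK\ln(MK)$.*

*Proof.* Call $Z$ *positive for $c$* if, in the list consisting of $\langle Z,c\rangle$ followed by the entries of $Z$, the first nonzero term is positive. If $X_c(q)\ne X_{c'}(q)$, Lemma 1 gives a circuit $Z$ that is positive for $c$ while $-Z$ is positive for $c'$. So the positive circuits determine the rule.

After adding $(\delta,\delta^2,\dots,\delta^{MK})$ to $c$ for small $\delta>0$, no circuit is orthogonal to $c$, and the positive circuits are unchanged. Hence $|\mathcal R|$ is at most the number of regions cut out by the hyperplanes $Z^\perp$.

A circuit visits at most $n$ contexts, so there are at most $K\sum_{r=1}^n(MK)^r<(MK)^{n+1}$ circuits. Finally, $P$ hyperplanes cut $\mathbb R^{MK}$ into at most $(P+1)^{MK}$ regions. ∎

> **Algorithm 1: Fair Exp4 with a Changing Context Distribution**
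>
> **Input:** learning rate $\eta$. For $t=1,\dots,T$:
>
> 1. Observe $q_t$. For $R\in\mathcal R$, set probabilities $\omega_t(R)\propto\exp\big(-\eta\sum_{t'<t}\langle R(q_{t'}),\hat l_{t'}\rangle\big)$.
> 2. Play $X_t=\sum_R\omega_t(R)R(q_t)$.
> 3. Set $\hat l_t(j_t,i_t)=l_t(j_t,i_t)/X_t(j_t,i_t)$, and $\hat l_t=0$ elsewhere.

**Theorem 1.** *Let $V=\min\{K,\ MK(1-(K-1)v)\}$ and $\eta=\sqrt{2\ln|\mathcal R|/(TV)}$. Algorithm 1 is fair in every round, and*

$$
\mathrm{Reg}\le\sqrt{2TV\ln|\mathcal R|}\le2\sqrt{nV\cdot TMK\ln(MK)} .
$$

*Proof.* Fairness follows from the convexity of $\Omega(q_t)$. Put $y_t(R)=\langle R(q_t),\hat l_t\rangle\ge0$. For every $R_*$, the exponential weights inequality for nonnegative losses gives

$$
\sum_t\sum_R\omega_t(R)y_t(R)-\sum_t y_t(R_*)\le\frac{\ln|\mathcal R|}{\eta}+\frac\eta2\sum_t\sum_R\omega_t(R)y_t(R)^2 .
$$

All rules vanish wherever $X_t$ does, so $y_t(R)$ has conditional mean $\langle R(q_t),l_t\rangle$. The conditional mean of $\sum_R\omega_t(R)y_t(R)^2$ is at most

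$$
\sum_{(j,i):\,X_t(j,i)>0}\frac{\sum_R\omega_t(R)\,R(q_t)(j,i)^2}{X_t(j,i)}\le\sum_{j,i}\max_R R(q_t)(j,i)\le V .
$$

The last step holds because entry $(j,i)$ of a fair plan is at most $q_t(j)$ and at most $1-(K-1)v$. Taking expectations and applying Lemma 2 completes the proof. ∎

## 5 Lower Bound

We now show that the extra factor in Theorem 1 is necessary. Let

$$
\sigma=\min\big\{1,\ v\max\{K,M/K\}\big\}.
$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $n\ge C\ln^2(MK)$ and $T\ge M(K^2+M)/v$. For every learner, fair or not, there is a fixed sequence $(q_t,l_t)_{t\le T}$, in which $q_t$ changes at most $(MK)^6$ times, with*

$$
\mathrm{Reg}\ge\frac{n\sqrt{\sigma\,TMK}}{C\ln^3(MK)} .
$$

For smaller $n$ and $M\ge K$, Theorem 1 is already within logarithmic factors of $\sqrt{TMK}$.

**Corollary 1.** *Under the assumptions of Theorem 2, the minimax regret is $\min\{M,K\}\sqrt{TMK}$, up to powers of $\ln(MK)$, in each of these cases:*

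- *$M\ge K$ and $v\ge\min\{1/(2K),K/M\}$;*
- *$v\ge1/K-1/K^2$.*

*Proof.* In both cases $V\le2n$ and $\sigma\ge1/2$. ∎

The proof of Theorem 2 divides time into nearly $n$ phases. Each phase uses a new digit of nearly $MK$ entries of the skill matrix. The distribution $q_t$ subtracts the earlier digits, as in the binary search adversary for thresholds [15].

In each phase, the coarse part of the matrix selects one of many pairs of allocations, and a majority vote of a few digits chooses within the pair. The losses reward the parity of those digits, which is correlated with their majority, a fact also used in hardness results for halfspaces [8, 11]. Parities are hard to detect, so the learner cannot find the right pair before the phase ends.

### 5.1 Parameters and Queries

Let $k$ be the least integer with $k\equiv1\pmod4$ and $2^k\ge(MK)^3$. Put $\rho=2^{-k}$ and

$$
h=m=\Big\lfloor\frac n{16}\Big\rfloor,\qquad B=\Big\lfloor\frac{m-1}{\log_2(k+1)}\Big\rfloor,\qquad G=\Big\lfloor\frac K{16}\Big\rfloor,\qquad J=\Big\lfloor\frac{\sigma}{Kv}\Big\rfloor,
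$$

$$
a=\Big\lfloor\frac M{16k}\Big\rfloor,\qquad w=2\Big\lfloor\frac K{32k}\Big\rfloor,\qquad D=aw .
$$

Note that $k=\Theta(\ln(MK))$ and $1\le J\le\max\{1,M/K^2\}$. For $C$ large enough, every floor above is positive, and

$$
D\ge32(k+1),\qquad G\ge392(2k)^{3/2},\qquad MK\ge512k,\qquad DJG\le\frac{\max\{MK^2,M^2\}}{4096}. \tag{1}
$$

A *cell* is an element of $[a]\times[w]$. A *codeword* $\theta$ assigns a sign to every cell. A *query* is a tuple $x=(x_1,\dots,x_k)$ of cells. Write

$$
S_\theta(x)=\sum_{r=1}^k\theta(x_r),\qquad \chi_\theta(x)=\prod_{r=1}^k\theta(x_r),\qquad \kappa=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .
$$

**Lemma 3.** *There is a set $\Theta$ of at least $e^{D/16}/2$ codewords such that, for a uniform query and distinct $\theta,\theta'\in\Theta$,*

$$
|\mathbb E[\chi_\theta\chi_{\theta'}]|\le\rho,\qquad \mathbb E[\chi_\theta\operatorname{sign}S_\theta]=\kappa .
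$$

*Proof.* Consider codewords of the form $(\vartheta,-\vartheta)$ with $\vartheta\in\{\pm1\}^{D/2}$. By Hoeffding's inequality, each of them has $|\langle\theta,\theta'\rangle|>D/2$ with at most a fraction $2e^{-D/16}$ of them. Greedy selection gives a set of the stated size with $|\langle\theta,\theta'\rangle|\le D/2$ for all distinct members. The first claim follows from $\mathbb E[\chi_\theta\chi_{\theta'}]=(\langle\theta,\theta'\rangle/D)^k$.

The signs $\theta(x_r)$ are independent and uniform. Condition on the first $k-1$. If their sum is nonzero, it determines $\operatorname{sign}S_\theta$, and $\chi_\theta\operatorname{sign}S_\theta$ has mean zero. Their sum is zero with probability $\kappa$, and then $\chi_\theta\operatorname{sign}S_\theta=(-1)^{(k-1)/2}=1$. ∎

### 5.2 How a Fair Plan Answers a Query

Each phase $b\in[B]$ has a *secret* $(z_b,g_b,\theta_b)\in[J]\times\{0,\dots,G-1\}\times\Theta$. We designate *output arms* $o_1,\dots,o_{2G+h-1}$. Each phase also has $J$ *blocks* of *probe contexts* $e_{b,z,u}$, where $z\in[J]$ is the block and $u\in[h]$. If $J=1$, all phases share the same $h$ probes. Otherwise all probes are distinct.

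**Lemma 4.** *For every phase $b$ and query $x$ there is a distribution $q_{b,x}$ that gives probability $v$ to each probe of phase $b$ and depends on the secrets only through $\theta_1,\dots,\theta_{b-1}$. These distributions have the following property. For every choice of secrets there is one matrix $c$ such that, for all $b$ and $x$, the plan $X_c(q_{b,x})$*

- *sends $e_{b,z_b,u}$ entirely to $o_{2g_b+u+1}$ if $S_{\theta_b}(x)>0$, and entirely to $o_{2g_b+u}$ otherwise;*
- *sends no other probe of phase $b$ to an output arm.*

*Proof.* We measure probability in *units* of $v$.

*Arms.* Besides the outputs, we use $2G-2$ *selector* arms and a row of *stations* $0,1,\dots,k+m$. Stations $1,\dots,k$ consist of $w$ arms each, and every other station is a single arm. Outputs, selectors and stations together are the *working* arms. Their number is

$$
K'=4G-2+h+kw+m\le K/2 .
$$

The remaining arms are *spare*.

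*Contexts.* Write $x_r=(y_r,f_r)$, and define bits $\tau_1,\dots,\tau_m$ by

$$
\sum_{r=1}^m\tau_r2^{r-1}=2^{m-1}+\sum_{b'<b}(k+1)^{B-b'}S_{\theta_{b'}}(x). \tag{2}
$$

This is possible because the last sum has absolute value less than $(k+1)^B\le2^{m-1}$. The table lists the contexts and their probabilities. Its middle column is used only to define $c$ and is not revealed to the learner.

| Context | Allowed arms | Units in $q_{b,x}$ |
|---|---|---|
| $\mathsf L_b$ | outputs, station $0$, selectors $2g_b+1,\dots,2G-2$ | $2G-1$ |
| $\mathsf R_b$ | outputs, station $k+m$, selectors $1,\dots,2g_b$ | $2G-1$ |
| reader $(r,y)$, $r\in[k]$, $y\in[a]$ | stations $r-1$ and $r$ | $\mathbf 1\{y=y_r\}$ |
| low blocker $r\in[k]$ | station $r$ | $f_r-1$ |
| high blocker $r\in[k]$ | station $r$ | $w-f_r$ |
| bit $(r,y)$, $r\in[m]$, $y\in\{0,1\}$ | stations $k+r-1$ and $k+r$ | $\mathbf 1\{y=\tau_r\}$ |
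| probe $e_{b,z,u}$ | outputs if $z=z_b$, spare arms otherwise | $1$ |
| filler | spare arms | the remainder |

All other contexts, including those that belong only to other phases, have probability zero.

There are at most $M/16$ probes in all, since $J\ge2$ implies $BJh\le(K/16)^2M/K^2$. So we use at most $2B+ka+2k+2m+M/16+1\le M$ contexts. The contexts allowed on working arms carry exactly $K'$ units. The filler's probability is nonnegative, since $K'v\le1/2$ and $Jhv\le1/16$.

*The matrix.* Define four integer matrices, with all unspecified entries zero.

- $c_1$ equals $1$ on every context–arm combination that is not allowed.
- $c_2$ charges low blocker $r$ the cost $f$, and high blocker $r$ the cost $-f$, on arm $f$ of station $r$.
- $c_3$ charges reader $(r,y)$ the cost $\sum_{b=1}^B(k+1)^{B-b}\theta_b(y,f)$ on arm $f$ of station $r$. It charges bit $(r,y)$ the cost $-y2^{r-1}$ on station $k+r$, and every $\mathsf L_b$ the cost $2^{m-1}$ on station $0$.
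- $c_4$ charges a context of *rank* $u$ the cost $-ui$ on output $o_i$. Here $\mathsf L_b$ has rank $0$, probe $e_{b,z,u}$ has rank $u$, and $\mathsf R_b$ has rank $h+1$.

In each matrix, the absolute values of the entries sum to less than $H=2^m(MK)^2$. Set

$$
c=H^3c_1+H^2c_2+Hc_3+c_4 .
$$

If a circuit has $\langle Z,c\rangle\ge0$, then the integer vector $(\langle Z,c_r\rangle)_{r\le4}$ is lexicographically nonnegative. By Lemma 1, $X_c(q)$ therefore minimizes $c_1$, then $c_2$, then $c_3$, then $c_4$. We follow these four minimizations. The assignments described below are compatible, which shows that the minima claimed in the first two steps are attained.

*Step 1.* The plan uses only allowed combinations. The $K'$ working arms then share $K'$ units, so fairness gives each exactly one unit. The spare arms share probability $1-K'v\ge(K-K')v$, which is enough for them.

*Step 2.* No working arm takes more than one unit. So the cost of low blocker $r$ is smallest exactly when it fills arms $1,\dots,f_r-1$ of its station. Likewise, the high blocker fills arms $f_r+1,\dots,w$. Only arm $f_r$ remains open.

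*Step 3.* Every station now has one open arm, and consecutive stations are joined by one reader or bit context carrying one unit. Suppose $\mathsf L_b$ sends $\beta\in[0,1]$ units to station $0$. Each joining context must then send $1-\beta$ to its earlier station and $\beta$ to its later one, and $\mathsf R_b$ sends $1-\beta$ to the last station. By (2), the $c_3$-cost is

$$
v\beta\sum_{b'\ge b}(k+1)^{B-b'}S_{\theta_{b'}}(x).
$$

The integer $S_{\theta_b}(x)$ is odd, and the terms with $b'>b$ total less than $(k+1)^{B-b}$ in absolute value. The sum thus has the sign of $S_{\theta_b}(x)$. Hence $\beta=0$ if $S_{\theta_b}(x)>0$, and $\beta=1$ otherwise.

*Step 4.* After filling their selectors, $\mathsf L_b$ has $2g_b+1-\beta$ units left and $\mathsf R_b$ has $2G-2-2g_b+\beta$. For every $\beta\in[0,1]$ these amounts are nonnegative, and together with the $h$ probes of block $z_b$ they exactly fill the outputs.

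If a context of lower rank used a later output than a context of higher rank, an exchange would strictly lower $c_4$. So the outputs are filled in order of rank. The probe of rank $u$ receives output $2g_b+1-\beta+u$, as claimed. ∎

### 5.3 Adversarial Losses

Each phase lasts $L=\lfloor T/B\rfloor$ rounds. Leftover rounds keep the last distribution and have zero losses. A given block supplies the context with probability $p=hv$, so its expected number of arrivals in a phase is $A=pL$. By (1) and the assumption on $T$,

$$
A\ge\frac{hvT}{2B}\ge\frac{vT}2\ge DJG .
$$

Set

$$
s'=\Big\lceil\frac{2A}\kappa\Big\rceil,\qquad s=\Big\lceil\frac{16s'}{\kappa JG}\Big\rceil,\qquad \epsilon=\sqrt{\frac D{128s}},\qquad \alpha=4\epsilon^2p .
$$

Using $s'\le3A/\kappa$ and (1), we get

$$
D\le\frac A{JG}\le s\le\frac{49A}{\kappa^2JG}\le\frac{\kappa A}8,\qquad \epsilon<\frac12,\qquad \alpha L=\frac{DA}{32s}\le\frac{(MK)^2}{4096}. \tag{3}
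$$

Draw the secrets independently and uniformly. Split each phase into *runs* of $\lceil\rho/\alpha\rceil$ rounds, the last possibly shorter, and draw an independent uniform query for each run. In a round $t$ of phase $b$ with query $x^t$, announce $q_t=q_{b,x^t}$. Since $1/\rho<16(MK)^3$, there are at most $B(1+\alpha L/\rho)\le(MK)^6$ runs.

Call $\pi=(z,g)\in[J]\times\{0,\dots,G-1\}$ a *pair*. In each round, draw a sign $Y_t^\pi$ for every pair, independently given the secrets and queries. Its mean is $2\epsilon\chi_{\theta_b}(x^t)$ for the secret pair $(z_b,g_b)$, and zero for the others. For $u\in[h]$, set

$$
l_t(e_{b,z,u},\,o_{2g+u})=\frac{1+Y_t^{\pi}}2,\qquad l_t(e_{b,z,u},\,o_{2g+u+1})=\frac{1-Y_t^{\pi}}2 .
$$

Playing one of these entries is a *pull* of $\pi$. Every other entry has the *default loss* $(1-\epsilon\kappa)/2$. All of this can be drawn before play begins.

Fix a phase and condition on the earlier phases and their secrets. The current secret is still uniform, and it does not affect the distributions announced in this phase. Let $E_\pi$ be the event that $\pi$ receives at least $s$ of the first $s'$ pulls of the phase.

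**Lemma 5.** *The event $E_{(z_b,g_b)}$ has probability at most $\kappa/8$.*

*Proof.* Number the rounds of the phase $1,\dots,L$. Let $\mathbb P_0$ be the law under which all signs $Y_t^\pi$ are uniform. At most $s'/s$ of the events $E_\pi$ can occur together, so

$$
\frac1{JG}\sum_\pi\mathbb P_0(E_\pi)\le\frac{s'}{sJG}\le\frac\kappa{16}. \tag{4}
$$

Fix $\pi$. Let $I_t$ indicate that round $t$ is one of its first $s$ pulls, and put

$$
\xi_t=2\epsilon I_tY_t^\pi,\qquad \Lambda_{\theta,t}=\prod_{r\le t}\big(1+\xi_r\chi_\theta(x^r)\big).
$$

Then $\Lambda_{\theta,L}$ is the likelihood ratio of the secret $(\pi,\theta)$ against $\mathbb P_0$, for the transcript stopped at the $s$-th pull of $\pi$. This transcript, in which we include the queries, determines $E_\pi$.

Under $\mathbb P_0$, given the past and $x^t$, the variable $\xi_t$ has mean zero and second moment at most $\alpha$. Moreover, $\Lambda_{\theta,t}^2(1+4\epsilon^2)^{-\sum_{r\le t}I_r}$ is a martingale. Hence, by Lemma 3 and (1),

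$$
\frac{\mathbb E_0\Lambda_{\theta,t}^2}{|\Theta|}\le\frac{e^{4\epsilon^2s}}{|\Theta|}\le2e^{-D/32}\le\rho . \tag{5}
$$

Define

$$
\bar\Lambda_t=\frac1{|\Theta|}\sum_\theta\Lambda_{\theta,t},\qquad U_t=\frac1{|\Theta|}\sum_\theta\Lambda_{\theta,t-1}\chi_\theta(x^t),\qquad \phi_t=\mathbb E_0\bar\Lambda_t^2 .
$$

Since $\bar\Lambda_t=\bar\Lambda_{t-1}+\xi_tU_t$, we have $1\le\phi_{t-1}\le\phi_t\le\phi_{t-1}+\alpha\,\mathbb E_0U_t^2$.

If $t$ starts a run, then $x^t$ is independent of the nonnegative variables $\Lambda_{\theta,t-1}$. Expand $U_t^2$, and apply Lemma 3 off the diagonal and (5) on it. This gives

$$
\mathbb E_0U_t^2\le\rho\phi_{t-1}+\rho\le2\rho\phi_{t-1}.
$$

Within a run, $U_{t+1}=U_t+\xi_t\bar\Lambda_{t-1}$, so $\mathbb E_0U_{t+1}^2\le\mathbb E_0U_t^2+\alpha\phi_{t-1}$. A run contains at most $\rho/\alpha$ such steps. Therefore $\mathbb E_0U_t^2\le3\rho\phi_{t-1}$ for every $t$, and (3) yields

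$$
\phi_L\le e^{3\alpha\rho L}\le1+\frac1{MK}.
$$

By the Cauchy–Schwarz inequality and (1), the probability of $E_\pi$ when $\pi$ is the secret pair is

$$
\mathbb E_0[\bar\Lambda_L\mathbf 1_{E_\pi}]\le\mathbb P_0(E_\pi)+\sqrt{\phi_L-1}\le\mathbb P_0(E_\pi)+\frac\kappa{16}.
$$

Averaging over $\pi$ and using (4) proves the lemma. ∎

### 5.4 Proof of Theorem 2

In one phase, we compare what the rule of Lemma 4 and the learner save relative to the default loss.

On the secret block, the rule suffers $\big(1-Y_t^{(z_b,g_b)}\operatorname{sign}S_{\theta_b}(x^t)\big)/2$. By Lemma 3 this has mean $1/2-\epsilon\kappa$. On all other contexts the rule suffers the default loss. It therefore saves $\epsilon\kappa A/2$ in expectation.

Let $N$ be the learner's number of pulls in the phase, and $N_*$ its number of pulls of the secret pair. A pull has conditional mean loss $1/2$, or at least $1/2-\epsilon$ for the secret pair. So the learner saves at most $\epsilon\,\mathbb E[N_*-\kappa N/2]$.

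Stop when the secret pair has been pulled $s$ times, when $s'$ pulls have been made, or when the phase ends, whichever comes first. Up to this time the secret pair is pulled at most $s$ times. Afterwards it is pulled at most $A$ times in conditional expectation. Unless $E_{(z_b,g_b)}$ occurs, either the phase is over or $\kappa N/2\ge\kappa s'/2\ge A$. By (3) and Lemma 5,

$$
\mathbb E[N_*-\kappa N/2]\le s+A\,\mathbb P(E_{(z_b,g_b)})\le\frac{\kappa A}4 .
$$

Each phase thus contributes expected regret at least $\epsilon\kappa A/4$, against the same matrix $c$. The upper bound on $s$ in (3) gives $\epsilon\ge\frac{\kappa}{80}\sqrt{DJG/A}$. So the total is at least

$$
\frac{B\epsilon\kappa A}4\ge\frac{\kappa^2B}{320}\sqrt{DJGA}\ge\frac{\kappa^2}{320}\sqrt{\frac{B\cdot h\cdot D\cdot JGv\cdot T}2}. \tag{6}
$$

Up to absolute constants, $\kappa^2$, $B$, $h$, $D$ and $JGv$ are at least $1/k$, $n/\ln k$, $n$, $MK/k^2$ and $\sigma$, respectively. Hence (6) is at least a constant times $n\sqrt{\sigma TMK}/(k^2\sqrt{\ln k})$.

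This is an average over secrets, queries and signs, all drawn before play. Some realization achieves at least the average, and it fixes both the sequence $(q_t,l_t)$ and the matrix $c$. ∎

## 6 Restricted Settings

### 6.1 Limited Precision

The matrix in Lemma 4 has entries with about $n$ digits. The same proof shows how the regret depends on this precision.

**Corollary 2.** *Restrict the benchmark to integer matrices with entries in $[-2^d,2^d]$, where $d\ge C\ln(MK)$. In the cases of Corollary 1, the minimax regret is $\sqrt{n\min\{n,d\}\,TMK}$, up to powers of $\ln(MK)$.*

*Proof.* There are at most $(2^{d+1}+1)^{MK}$ such matrices. Running Algorithm 1 on their rules gives the upper bound. For the lower bound, keep $h$ and take $m=\min\{\lfloor n/16\rfloor,\lfloor d/8\rfloor\}$. The entries of $c$ are then at most $H^4\le2^d$ in absolute value. The proof is unchanged, and $B$ in (6) is now of order $\min\{n,d\}/\ln k$. ∎

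A factor $\sqrt n$ is therefore lost even against matrices with logarithmically many digits.

### 6.2 Stochastic Losses

For completeness, we record the standard argument behind the third row of the table in Section 1.

**Proposition 1.** *Suppose the tables $l_t$ are i.i.d., and $l_t$ is independent of $q_t$ and the past. Then a fair polynomial-time learner has regret $O(\sqrt{TMK\ln(MKT)})$.*

*Proof.* Let $\mu=\mathbb E\,l_t$. Let $\hat\mu_t$ and $N_t$ be the empirical means and observation counts before round $t$, with $\hat\mu_t=0$ on unobserved entries. Put $W_t=\sqrt{2\ln(MKT)/\max\{1,N_t\}}$ entrywise, and play $X_t=X_{\hat\mu_t-W_t}(q_t)$.

By Hoeffding's inequality, with probability at least $1-1/T$ we have $|\hat\mu_t-\mu|\le W_t$ for all $t$. In that case $\langle X_t-X,\mu\rangle\le2\langle X_t,W_t\rangle$ for all $X\in\Omega(q_t)$. Finally,

$$
\mathbb E\sum_t\langle X_t,W_t\rangle=\mathbb E\sum_tW_t(j_t,i_t)\le3\sqrt{2TMK\ln(MKT)} .\qquad∎
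$$

### 6.3 Two Arms

For $K=2$, a changing distribution costs at most a logarithmic factor in the regret bound. It still creates a computational obstacle.

**Proposition 2.** *Fix $K=2$, a rational $v\in(0,1/2]$ and $\delta>0$. A polynomial-time learner with regret $\mathrm{poly}(M)\,T^{1-\delta}$ yields a polynomial-time online predictor with regret $\mathrm{poly}(r)\,T^{1-\delta}$ against monotone disjunctions of $r$ variables.*

*Proof.* Let $\gamma=v/(r+1)$ and use $r+3$ contexts. Given an example $y\in\{0,1\}^r$, give probability $\gamma y_f$ to the context of variable $f$. Give $\gamma$ to a probe, $v-\gamma$ to a base context, and the rest to a filler.

For a disjunction $F$, let arm 1 cost $0$ everywhere. Let arm 2 cost $1$ on the base, $2$ on the variables of $F$, $3$ on the probe and $4$ elsewhere. The rule fills the quota of arm 2 in order of cost. So it sends the probe to arm 1 if $F(y)$ is true, and to arm 2 otherwise.

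Predict "true" with probability $X_t(\text{probe},1)/\gamma$. Once the label is known, simulate the round with loss $1$ for the wrong arm on the probe and $0$ elsewhere. The prediction regret is at most $\mathrm{Reg}/\gamma$. ∎

Such a predictor would give a polynomial-time PAC learner for DNF formulas [12], which is believed not to exist [9].

## 7 Discussion

Fairness, a changing task mix and adversarial losses can be combined two at a time at regret $\tilde O(\sqrt{TMK})$. In the cases of Corollary 1, all three together cost a further factor $\min\{M,K\}$. The learner knows the mix, and in the lower bound it need not even be fair. The difficulty comes from the benchmark: minimum shares link the contexts, so one assessment of the users produces very different allocations under different mixes.

**Future Directions.** Our bounds do not match when $M$ is much smaller than $K$ and the shares are far from equal, or when $v$ is so small that $\sigma\ll1$. Our construction also reveals the distributions one at a time. We do not know the minimax regret when the whole schedule is published in advance.

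**Conclusion.** The finding of [5] that minimum shares add essentially nothing to the regret bound depends on a fixed context distribution. A number of announced changes that does not grow with the horizon is enough to make the cost polynomial in the number of users.
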